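# Metric extrapolation in the plane: universality and lower bounds for the associated gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study how far the convex description of metric extrapolation in the Wasserstein space extends to the gradient flow of the opposite squared distance. The extrapolation is one implicit time step of this flow, and on the line the two coincide. We show that, for atomic measures in the plane, they reproduce to any accuracy the proximal map and the gradient flow of the support function of any rational polytope. Two lower bounds follow. First, for atomic data in dimension at least two, the worst error at time $t$ of the JKO scheme with step $h$, relative to the initial speed of the flow, is asymptotic to $th/2$. Second, for planar atomic data written in binary, it is PSPACE-hard to decide whether the flow collapses to a point or escapes to infinity, even when the extrapolation is known to collapse.

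## 1. Introduction

Given $\nu_0,\nu_1\in\mathcal P_2(\mathbb R^d)$ and $t>1$, the *metric extrapolation* $\nu_t$ is the unique solution of
$$
\min_{\mu\in\mathcal P_2(\mathbb R^d)}\left\{\frac{W_2^2(\mu,\nu_1)}{2(t-1)}-\frac{W_2^2(\mu,\nu_0)}{2t}\right\}.\tag{$\mathcal P$}
$$
It continues the geodesic from $\nu_0$ to $\nu_1$ whenever a minimizing continuation exists. Gallouët, Natale and Todeschi [13] proved that $(\mathcal P)$ is equivalent to the convex problem
$$
\min_{\gamma\in\Gamma(\nu_0,\nu_1)}\int|tx_1-(t-1)\operatorname{bary}(\gamma_{x_1})|^2\,\mathrm d\nu_1(x_1),\tag{$\mathcal B$}
$$
where $\operatorname{bary}(\gamma_{x_1})$ is the conditional mean of $x_0$ given $x_1$ under the coupling $\gamma$. For atomic measures, by which we always mean finitely supported ones, $(\mathcal B)$ is a quadratic program.

Consider now times $1=t_0<t_1<\cdots$ and the JKO scheme
$$
\nu^0=\nu_1,\qquad \nu^n=\operatorname*{argmin}_\mu\left\{\frac{W_2^2(\mu,\nu^{n-1})}{2(t_n-t_{n-1})}-\frac{W_2^2(\mu,\nu_0)}{2t_n}\right\}.\tag{$\mathcal J$}
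$$
With a single step this is $(\mathcal P)$. As the steps vanish it converges to the gradient flow $\nu_{\rm gf}$ of the energy $-W_2^2(\cdot,\nu_0)/(2t)$. On the line $\nu_{\rm gf}(t)=\nu_t$, so one convex program gives the outcome of an evolution with arbitrarily many sticky collisions. In the plane, the experiments of [13, Section 6.3.2] show that the two curves can differ.

This leaves open whether the flow has a convex formulation of its own, and how accurately repeated extrapolation approximates it. We address both questions for atomic data, through a single construction. The results are described informally in this section.

### 1.1. Universality

Let $f$ be the support function of a rational polytope in $\mathbb R^k$. We construct a planar atomic measure $\nu_0$ and a family of planar measures $\mu(y)$ which, up to scale, is isometric to a ball of $\mathbb R^k$. On this family, up to a prescribed error and an explicit change of variables, the extrapolation, the scheme and the flow act as the proximal map, the implicit Euler scheme and the gradient flow of $f$ (Theorem 3.2).

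The construction takes polynomial time, and the number of atoms does not depend on the error. In particular, one planar instance of $(\mathcal B)$ computes the projection onto an arbitrary rational polytope to any accuracy. On the line, by comparison, the problem is a projection onto monotone functions.

### 1.2. The error of the JKO scheme

For atomic data, the initial speed of the flow is
$$
v(\nu_0,\nu_1)=\min_{\gamma\ \text{optimal}}\left(\int|x_1-\operatorname{bary}(\gamma_{x_1})|^2\,\mathrm d\nu_1\right)^{1/2}\le W_2(\nu_0,\nu_1).
$$
For steps at most $h$ we prove that
$$
W_2(\nu^n,\nu_{\rm gf}(t_n))\le\tfrac12\,t_n\,h\,v(\nu_0,\nu_1).\tag{1.1}
$$
On the line the left-hand side vanishes. In every dimension $d\ge2$, and at every fixed final time, the factor $t_nh/2$ is asymptotically optimal for uniform steps $h\to0$ (Theorem 4.2).

### 1.3. Collapse or escape

From a quantified Boolean formula we compute, in polynomial time, two centered atomic measures in the unit disc and an integer $T$ written in binary. Their extrapolation equals $\delta_0$ for $t\ge T$, whatever the formula. Their flow satisfies
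$$
\begin{aligned}
\nu_{\rm gf}(t)&=\delta_0\quad\text{for all }t\ge T&&\text{if the formula is false},\\
W_2(\nu_{\rm gf}(t),\delta_0)&\ge t/T\quad\text{for all }t\ge1&&\text{if it is true}
\end{aligned}
$$
(Theorem 5.3). The two curves can therefore have opposite long-time behaviour. Moreover, unless $\mathsf P=\mathsf{PSPACE}$, no algorithm approximates $\nu_{\rm gf}(2)$ within $\varepsilon$ in time polynomial in the size of the data and in $\log(1/\varepsilon)$. Under the same assumption, the flow has no efficiently constructible analogue of the quadratic program $(\mathcal B)$. The instances use masses of exponentially different sizes.

### 1.4. Related works

The name metric extrapolation comes from [12], and its convex formulations are due to [13]. For the link with sticky particles on the line, see [5, 20]. The stability of the problem was further studied in [16], and its duality theory was extended to several measures in [14]. The Hilbertian form of $(\mathcal P)$ used below appears in [4, 14].

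First-order error estimates for implicit schemes are classical [21]. For convex energies, [2, Theorem 4.0.4] bounds the error by $1/\sqrt2$ times the step times the initial slope. We have not found in the literature the constant $1/2$ or an example showing its optimality.

In optimal transport, Wasserstein barycenters are NP-hard when both the dimension and the number of measures grow [1]. Our result concerns two measures in the plane. PSPACE-hardness is known for Lipschitz differential equations [15], for the path of the simplex method [11] and for online gradient descent [8]. In those settings one designs a vector field, a linear program or a sequence of losses, whereas here only two measures can be chosen.

Several of our tools are borrowed. Modelling linear programs by electrical networks goes back to Dennis [9], and our crossing of wires imitates the usual one for Boolean circuits [19]. Encoding formulas by permutations is due to Barrington [3] and, for polynomial space, to Cai and Furst [7]. Turning a vector by many projections is a classical device, see for instance [17]. Geometrically weighted gates are used in [10]. The main new ingredient is the planar construction of Section 3.

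### 1.5. Structure of the paper

Section 2 rewrites the problem in terms of particles and proves the upper bounds. Section 3 contains the planar construction and the universality theorem. Section 4 shows that (1.1) is sharp, and Section 5 proves the hardness result.

## 2. Particle formulation and upper bounds

In this section we express $(\mathcal P)$, $(\mathcal J)$ and the flow through one convex function. Throughout the paper rational numbers are written in binary, and "compute" means in time polynomial in the length of the data, unless stated otherwise.

### 2.1. The polytope of barycenters

We call *sites* the atoms $x_i$ of $\nu_0$, and *particles* those of the moving measure. Fix site masses $a_i>0$ and particle masses $b_1,\dots,b_N>0$ with the same sum $\mathfrak m$. For a configuration $Z=(z_j)\in(\mathbb R^d)^N$, set
$$
\nu_0=\frac1{\mathfrak m}\sum_ia_i\delta_{x_i},\qquad
\mu_Z=\frac1{\mathfrak m}\sum_jb_j\delta_{z_j},\qquad
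\langle Z,Z'\rangle=\sum_jb_j\,z_j\cdot z'_j.
$$
The associated norm satisfies
$$
W_2(\mu_Z,\mu_{Z'})\le\mathfrak m^{-1/2}\|Z-Z'\|.\tag{2.1}
$$

A *plan* is a nonnegative matrix $P$ with row sums $a_i$ and column sums $b_j$. Define
$$
\operatorname{bary}(P)_j=\frac1{b_j}\sum_iP_{ij}x_i,\qquad
C=\{\operatorname{bary}(P):P\text{ a plan}\},\qquad
\sigma(Z)=\max_{B\in C}\langle Z,B\rangle.
$$
The subdifferential $\partial\sigma(Z)$ consists of the barycenters of the plans that are optimal for the cost $|x_i-z_j|^2$. It does not change when $Z$ is dilated by a positive factor or when all particles are translated together. The resolvent
$$
J_\tau=(\mathrm{Id}+\tau\partial\sigma)^{-1}=\mathrm{Id}-\operatorname{Proj}_{\tau C}
$$
is nonexpansive, and $J_{\lambda\tau}(\lambda Z)=\lambda J_\tau Z$ for $\lambda>0$.

Let $\nu_1=\mu_Z$. By [13, Theorem 3.3 and Section 6], $\nu_t$ is the measure of the configuration $tZ-(t-1)B$, where $B\in C$ minimizes $\|tZ-(t-1)B\|$. In other words,
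$$
\nu_t=\mu_{tJ_sZ},\qquad s=1-1/t.\tag{2.2}
$$
This remains true if some particles coincide. Indeed, averaging their conditional laws in a plan does not increase the norm being minimized, so they receive the same barycenter. For the same reason,
$$
v(\nu_0,\nu_1)=\mathfrak m^{-1/2}\operatorname{dist}(Z,\partial\sigma(Z)).
$$

The $n$-th step of $(\mathcal J)$ is an extrapolation at time $t_n/t_{n-1}$. With $s_n=1-1/t_n$ and $\tau_n=s_n-s_{n-1}$, formula (2.2) and homogeneity give
$$
\nu^n=\mu_{t_nY^n},\qquad Y^0=Z,\qquad Y^n=J_{\tau_n}Y^{n-1}.\tag{2.3}
$$
This is the implicit Euler scheme for
$$
Y'(s)=-B(s),\qquad B(s)\in\partial\sigma(Y(s)),\qquad Y(0)=Z.\tag{2.4}
$$
By [6, Theorems 3.1 and 3.2], (2.4) has a unique Lipschitz solution on $[0,\infty)$, and $B(s)$ can be taken to be the element of least norm of $\partial\sigma(Y(s))$. The function $\|B\|$ is then nonincreasing and right-continuous, and $\frac{\mathrm d}{\mathrm ds}\sigma(Y)=-\|B\|^2$ almost everywhere.

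### 2.2. Error estimate

**Proposition 2.1.** *If all the steps $t_n-t_{n-1}$ are at most $h$, then*
$$
\|Y^n-Y(s_n)\|\le\frac h2\operatorname{dist}(Z,\partial\sigma(Z)).
$$
*Consequently $\nu_{\rm gf}(t)=\mu_{tY(1-1/t)}$, and (1.1) holds.*

*Proof.* Let $E_n=Y(s_n)-Y^n$, and write $Y^n=Y^{n-1}-\tau_nG$ with $G\in\partial\sigma(Y^n)$. On $[s_{n-1},s_n]$, convexity gives
$$
\frac12\frac{\mathrm d}{\mathrm ds}\|Y(s)-Y^n\|^2\le\sigma(Y^n)-\sigma(Y(s))\le-\langle G,E_n\rangle-\int_s^{s_n}\|B\|^2.
$$
We integrate over this interval. With $I=\int B\,\mathrm ds$ we have $E_n=E_{n-1}+\tau_nG-I$, and we obtain
$$
\|E_n\|^2-\|E_{n-1}\|^2\le2\tau_n\langle G,I\rangle-\tau_n^2\|G\|^2-2\int(s-s_{n-1})\|B\|^2\,\mathrm ds.
$$
The first two terms on the right add up to at most $\|I\|^2\le\tau_n\int\|B\|^2$. Let $\chi=-\mathrm d\|B\|^2$, which is a nonnegative measure. Integrating by parts,
$$
\|E_n\|^2-\|E_{n-1}\|^2\le\int_{s_{n-1}}^{s_n}(s_{n-1}+s_n-2s)\|B\|^2\,\mathrm ds=\int_{s_{n-1}}^{s_n}(s-s_{n-1})(s_n-s)\,\mathrm d\chi.\tag{2.5}
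$$
For $s=1-1/t$ in this interval,
$$
\frac{(s-s_{n-1})(s_n-s)}{(1-s)^2}=\frac{(t-t_{n-1})(t_n-t)}{t_{n-1}t_n}\le\frac{h^2}4.\tag{2.6}
$$

Now set $V=Y-(1-s)B$. Since $\langle Y,B\rangle=\sigma(Y)$,
$$
\|V\|^2=\|Y\|^2-2(1-s)\sigma(Y)+(1-s)^2\|B\|^2.
$$
Differentiating, we find $\mathrm d\|V\|^2=-(1-s)^2\,\mathrm d\chi$. Hence $\int_{(0,1)}(1-s)^2\,\mathrm d\chi\le\|Z-B(0)\|^2$. As $\langle Z,\cdot\rangle$ is constant on $\partial\sigma(Z)$, the element $B(0)$ is also the point of this set closest to $Z$. Summing (2.5) and using (2.6) proves the estimate. The other claims follow from (2.1) and (2.3). ∎

**Corollary 2.2.** *For rational atomic data and rational $t>1$, the measure $\nu_t$ can be computed exactly in polynomial time. Given also a rational $\varepsilon>0$, an atomic measure within $W_2$-distance $\varepsilon$ of $\nu_{\rm gf}(t)$ can be computed in polynomial space.*

*Proof.* Rational convex quadratic programs can be solved exactly in polynomial time [18], so we can evaluate $J_\tau$. For the flow, run (2.3) with an exponentially small step, rounding each iterate to polynomially many digits. The rounding errors at most add up, because $J_\tau$ is nonexpansive. Only the current iterate and a counter are stored. ∎

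## 3. Planar circuits and universality

In this section we realize an arbitrary linear program near an equilibrium of the planar flow. Let $A$ be an integer matrix with $m$ columns, $c\in\mathbb Z^m$ and $k\le m$. Set $\Pi w=(w_1,\dots,w_k)$ and
$$
f(y)=\min\{c\cdot w: Aw\ge0,\ \Pi w=y\}.\tag{3.1}
$$
We assume that $f$ is finite on $\mathbb R^k$. We call $(w,g)$ an *optimal pair* if $w$ minimizes $c\cdot w-g\cdot\Pi w$ over $\{Aw\ge0\}$. Equivalently, $w$ is optimal in (3.1) for $y=\Pi w$, and $g\in\partial f(y)$.

The idea is to treat the Kantorovich potential on the sites as a voltage. A heavy particle barely moves, so it forces equal potentials at the sites among which it is split. A light particle adjusts its position almost freely, so it only forces the potential to be affine on those sites.

### 3.1. Components and layout

Write $\mathsf e=(1,0)$ and $\mathsf n=(0,1)$. A *component* is a particle with a center $o$ and a set $S$ of sites equidistant from $o$, called its *contacts*. It comes with a linear condition on a function $p$ defined on the sites. We use four types, all with contacts in $\mathbb Z^2$. The small parameter $\alpha$ is chosen later.

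| Type | Contacts | Mass | Condition |
|---|---|---|---|
| link | $o\pm\mathsf e/2$, or $o\pm\mathsf n/2$ | $1/\alpha$ | $p$ is constant on $S$ |
| diode | $o\pm\mathsf e$ and $o-\mathsf n$ | $1/\alpha$ | $p(o+\mathsf e)=p(o-\mathsf e)\ge p(o-\mathsf n)$ |
| averager | $o+(\pm\frac12,\pm\frac32)$ and $o+(\pm\frac32,\pm\frac12)$ | $\alpha$ | $p$ is affine on $S$ |
| register | $o\pm\mathsf e/2$ | $1$ | none |

The *reading* of a register is $p(o-\mathsf e/2)-p(o+\mathsf e/2)$. Let $S^+=S$, except for a diode, where $S^+=\{o\pm\mathsf e\}$. In all cases $o$ is the mean of $S^+$. A *wire* is a connected set of links, and $p$ is constant along it.

We always join the two top contacts of an averager by a link, so that its affine function depends only on the height. Its three *terminals* are the top pair, the contact $o+(\frac32,\frac12)$ and the contact $o-(\frac32,\frac12)$. The condition then says that the value at the second terminal is the mean of the values at the other two. The values at the unused contacts are determined by these.

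**The network.** Introduce nodes $0,\dots,m$ with potentials $p_0,\dots,p_m$, and let $w_l=p_l-p_0$. Two averagers sharing their second terminal impose a relation $p_u+p_{u'}=p_{u''}+p_0$. We can therefore add and subtract potentials measured from node $0$. By repeated doubling and addition, we create for each row of $A$ a node with potential $p_0+(Aw)_l$, using polynomially many averagers. A diode between this node and node $0$ imposes $(Aw)_l\ge0$. For each $l\le k$, a register between nodes $l$ and $0$ reads $w_l$.

**The drawing.** Draw each node as a horizontal wire. Place the diodes, averagers and registers in a row above these wires. Join each of their terminals to its node by a wire that descends in a column of its own. The only unwanted intersections are crossings of a vertical and a horizontal wire.

Cut the wires around each crossing, leaving four ends $\mathrm N,\mathrm S,\mathrm E,\mathrm W$, and put a new node $\mathrm X$ in the middle. Place averagers in the south-west, north-west and south-east quadrants. Join each of them to $\mathrm X$ and to the two ends bounding its quadrant, so as to impose
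$$
p_{\rm W}+p_{\rm S}=2p_{\rm X},\qquad p_{\rm W}+p_{\rm N}=2p_{\rm X},\qquad p_{\rm S}+p_{\rm E}=2p_{\rm X}.
$$
These relations determine $p_{\rm X}$, and otherwise say exactly that $p_{\rm N}=p_{\rm S}$ and $p_{\rm E}=p_{\rm W}$. The pattern is planar and fixed. It therefore fits in the lattice once the whole drawing is spaced by a large enough absolute constant.

The sites are the contacts of all the components. We route the wires away from unused contacts, from the points $o$ and $o+\mathsf n$ of each diode, and from the four lattice points nearest to the center of each averager. If $r_j$ is the distance from the center $o_j$ of component $j$ to its contacts, every other site $x$ then satisfies $|x-o_j|^2\ge r_j^2+1$.

**The outlet.** In Section 5 one particle must be able to travel arbitrarily far. For this purpose we may replace the $k$-th register by an *outlet*. Its center $o$ is a lattice point, not itself a site, placed well above the other components, and no site is higher than $o$. Its mass is $\alpha^2$, it imposes no condition, and
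$$
S^+=\{o\pm\alpha\mathsf e\},\qquad S=S^+\cup\{o-\alpha\mathsf n\}.
$$
Three links of length $1-\alpha$, centered at their midpoints, join these contacts to $o\pm\mathsf e$ and $o-\mathsf n$. The side contacts are wired to node $0$ and the lower one to node $k$. The reading is $p(o-\alpha\mathsf n)$ minus the mean of $p$ on $S^+$, which is again $w_k$.

For $\alpha\le1/4$, with or without an outlet,
$$
|x-o_j|^2\ge r_j^2+\alpha\qquad\text{for every site }x\notin S_j.\tag{3.2}
$$
The tightest new case is a short link and another contact of the outlet, where the excess is at least $\alpha+\alpha^2$.

By construction, the solutions of all the equality conditions are the functions $p[w]+\text{const}$, $w\in\mathbb R^m$. Here $p[\cdot]$ is a computable linear map that does not depend on $\alpha$. The diode inequalities hold exactly when $Aw\ge0$.

### 3.2. Realization of a linear program

**Proposition 3.1.** *Given $(A,c,k)$, an integer $R\ge1$ and a rational $\varepsilon\in(0,1)$, one can compute planar sites, masses, a configuration $O$, a number $\kappa>0$, a linear isometry $\iota:\mathbb R^k\to(\mathbb R^2)^N$ and a linear map $\zeta:\mathbb R^m\to(\mathbb R^2)^N$ such that:*

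*(i) $\|\zeta w-\iota\Pi w\|\le\varepsilon|w|/R$ for all $w$;*

*(ii) for each optimal pair with $|w|,|g|\le R$, there is $B\in\partial\sigma(O+\kappa\zeta w)$ with $\|B-O-\kappa\iota g\|\le\kappa\varepsilon$;*

*(iii) (2.1) is an equality for $Z=O+\kappa\iota y$ and $Z'=O+\kappa\iota y'$, whenever $|y|,|y'|\le R$.*

*One can also compute such data with an outlet. Then (i) holds, (ii) holds whenever $g_k\le0$, and:*

*(iv) if $g_k=0$, the element $B$ in (ii) belongs to $\partial\sigma(O+\kappa\zeta w+h\,\iota e_k)$ for all $h\ge0$;*

*(v) the smallest particle mass is $\alpha^2$, with $\alpha\ge\kappa$; the configuration $\iota e_k$ displaces a single particle, which has this mass; and $\sigma(Z)\ge\alpha\|Z\|/(16N)$ whenever $\sum_jb_jz_j=0$.*

*In both cases $N$, the number of sites and an integer bound $D$ on their diameter are polynomial in the size of $(A,c)$, and independent of $R$ and $\varepsilon$.*

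*Proof.* Take the circuit above and let $O=(o_j)$. The configuration $\iota y$ equals $y_l\mathsf e$ at register $l$, equals $y_k\mathsf n/\alpha$ at the outlet, and vanishes elsewhere. Given the masses, $\iota$ is an isometry. The configuration $\zeta w$ agrees with $\iota\Pi w$ except at each averager, where it is minus the gradient of the affine function $p[w]$.

If $Aw\ge0$, the definitions show that for every component $j$ the function
$$
x\mapsto p[w](x)+(\zeta w)_j\cdot(x-o_j)\tag{3.3}
$$
is constant on $S_j^+$ and no larger on $S_j\setminus S_j^+$. It is strictly smaller only at the lower contact of a diode whose inequality is strict.

*Multipliers.* Fix one site on each of the nodes $0,\dots,m$. This defines $w(p)$ for every function $p$ on the sites. Write $-c\cdot w(p)=\sum_iq_ip(x_i)$, and note that $\sum_iq_i=0$.

If $(w,g)$ is an optimal pair, then $p[w]$ minimizes
$$
c\cdot w(p)-\sum_{l\le k}g_l\operatorname{reading}_l(p)
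$$
subject to the conditions of the components. By linear programming duality, this linear form is a combination of those conditions. The multipliers of the diode inequalities are nonnegative, and vanish when the inequality is strict. Grouping terms by component and changing signs, we obtain a matrix $\lambda$, supported on the pairs with $x_i\in S_j$, such that
$$
\sum_j\lambda_{ij}=q_i,\qquad\sum_i\lambda_{ij}=0.
$$
For register $l$, or for the outlet with $l=k$, we have $\sum_i\lambda_{ij}p(x_i)=-g_l\operatorname{reading}_l(p)$. At the lower contact of a diode, $\lambda_{ij}\ge0$, with equality if the inequality is strict. At the lower contact of the outlet, $\lambda_{ij}=-g_k\ge0$.

The moment $\phi_j=\sum_i\lambda_{ij}(x_i-o_j)$ equals $g_l\mathsf e$ for register $l$ and $\alpha g_k\mathsf n$ for the outlet. It is zero for an averager, whose conditions annihilate affine functions.

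The multipliers can be supported on linearly independent conditions. By Cramer's rule we can thus compute an integer $H\ge R$, independent of $\alpha$, that bounds $|\lambda_{ij}|$, $|q_i|$, $|p[w](x_i)|$ and the gradients at the averagers whenever $|w|,|g|\le R$.

*Masses.* Set
$$
\alpha=\frac{\varepsilon^2}{9NH^2},\qquad\kappa=\frac{\alpha^2}{16HD}.
$$
Let $P^0$ spread the mass of each particle $j$ uniformly over $S_j^+$, and define
$$
a_i=\sum_jP^0_{ij}+\kappa q_i.
$$
These masses do not depend on $(w,g)$. Every site belongs to some $S_j^+$, and the positive entries of $P^0$ are at least $\alpha^2/8>\kappa H$. Hence $a_i>0$, and $P=P^0+\kappa\lambda$ is a plan.

*Optimality.* Let $Z=O+\kappa\zeta w$. Up to a term depending only on $j$, the quantity $\kappa p[w](x)-\frac12|x-z_j|^2$ equals $\kappa$ times (3.3), minus $\frac12|x-o_j|^2$. The first of these two terms oscillates over the sites by at most $4\kappa HD/\alpha<\alpha/2$. By (3.2), the maximum over the sites is therefore attained on $S_j$. By the properties of (3.3) and $\lambda$, it is attained at every $x_i$ with $P_{ij}>0$. Thus $P$ is optimal, with Kantorovich potential $\kappa p[w]$, and $B=\operatorname{bary}(P)\in\partial\sigma(Z)$.

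*Proof of (i)–(iii).* We have $B_j=o_j+\kappa\phi_j/b_j$. So $B-O-\kappa\iota g$ vanishes except at links and diodes, where $|\phi_j|\le3H$ and $b_j=1/\alpha$. Its norm is at most $3\kappa H\sqrt{N\alpha}=\kappa\varepsilon$, which is (ii). Only averagers contribute to (i), and they give at most $\sqrt{N\alpha}\,H|w|/R$.

Without an outlet, the centers are distinct points of $\frac12\mathbb Z^2$, and $\kappa R\le1/16$. In (iii), matching equal labels therefore sends every particle to a nearest one, and is optimal.

*Proof of (iv).* If $g_k=0$, the outlet sends all its mass to its side contacts. Raising it by $h/\alpha$ adds $(h/\alpha)\,\mathsf n\cdot(x-o)$, plus a constant, to the function being maximized. This term vanishes at the side contacts and is nonpositive at all sites. Hence $P$ stays optimal.

*Proof of (v).* Only the last inequality needs an argument. The contacts $x$ and $x+\mathsf e$ of a horizontal link have masses at least $1/(4\alpha)\ge\mathfrak m/(4N)$. Let $u_j=\operatorname{sign}(z_j\cdot\mathsf e)$, with $b$-weighted mean $\bar u$. Modify the product plan $a_ib_j/\mathfrak m$ by adding $b_j(u_j-\bar u)/(8N)$ in the row of $x+\mathsf e$ and subtracting it in the row of $x$. The result is a plan, and for centered $Z$ it gives
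$$
\sigma(Z)\ge\frac1{8N}\sum_jb_j|z_j\cdot\mathsf e|.
$$
A vertical link gives the same bound with $\mathsf n$. Averaging the two, and using $b_j\ge\alpha\sqrt{b_j}$, we get $\sigma(Z)\ge\alpha\|Z\|/(16N)$. ∎

### 3.3. Universality

Given $y^0\in\mathbb R^k$, let $y^n=(\mathrm{Id}+\tau_n\partial f)^{-1}y^{n-1}$, with $\tau_n$ as in (2.3). Let $y(s)$ solve $y'\in-\partial f(y)$ with $y(0)=y^0$.

**Theorem 3.2.** *Let $f$ be a finite function of the form (3.1), let $T\ge2$ be an integer and let $\varepsilon\in(0,1)$ be rational. One can compute a planar atomic measure $\nu_0$ and a family $\mu(y)$, obtained by displacing $k$ atoms of a planar atomic measure linearly in $y$, such that the following holds for some $\ell>0$.*

*(1) For $|y|,|y'|\le T(1+\operatorname{Lip}f)$, we have $W_2(\mu(y),\mu(y'))=\ell|y-y'|$.*

*(2) For every $|y^0|\le1$ there is a planar atomic measure $\nu_1$, computable if $y^0$ is rational, such that for all partitions and all $t_n,t\in[1,T]$,*
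$$
W_2\big(\nu^n,\mu(t_ny^n)\big)\le\ell t_n\varepsilon,\qquad
W_2\big(\nu_{\rm gf}(t),\mu(t\,y(1-1/t))\big)\le\ell t\varepsilon.
$$
*Moreover, $v(\nu_0,\nu_1)\le\ell\big(\operatorname{dist}(y^0,\partial f(y^0))+\varepsilon\big)$.*

*The numbers of atoms do not depend on $T$ or $\varepsilon$.*

*Proof.* We use the sensitivity theorem for linear programs [22, Theorem 10.5]. It provides a computable integer $L\ge1$ with the following property: if $w$ is optimal in (3.1) for $y$, then for every $y'$ some optimal $w'$ satisfies $|w-w'|\le L|y-y'|$. Enlarging $L$, we also have $\operatorname{Lip}f\le L$.

Apply Proposition 3.1, without outlet, with $R=2TL^2$ and accuracy $\varepsilon'=\varepsilon/3$. Set $\mu(y)=\mu_{O+\kappa\iota y}$ and $\ell=\kappa/\sqrt{\mathfrak m}$. Then (1) follows from (iii).

Let $w^0$ be the optimal solution of least norm for $y^0$. Since $0$ is optimal for $y=0$, we have $|w^0|\le L$. Put $Z=O+\kappa\zeta w^0$ and $\nu_1=\mu_Z$. For any $g\in\partial f(y^0)$, (i) and (ii) give $B\in\partial\sigma(Z)$ with $\|Z-B\|\le\kappa(|y^0-g|+2\varepsilon')$. This proves the bound on $v$.

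Next, let $g^n=(y^{n-1}-y^n)/\tau_n\in\partial f(y^n)$. Choose successively optimal solutions $w^n$ for $y^n$ with $|w^n-w^{n-1}|\le L^2\tau_n$. By homogeneity $(t_nw^n,g^n)$ is an optimal pair, and both vectors have norm at most $R$. Let $B^n$ be given by (ii), and set
$$
\hat Y^n=O/t_n+\kappa\zeta w^n.
$$
Then $B^n\in\partial\sigma(\hat Y^n)$, and by (i) and (ii),
$$
\|\hat Y^n+\tau_nB^n-\hat Y^{n-1}\|=\|\kappa\zeta(w^n-w^{n-1})+\tau_n(B^n-O)\|\le2\kappa\varepsilon'\tau_n.
$$
Since $\hat Y^n=J_{\tau_n}(\hat Y^n+\tau_nB^n)$ and $\sum\tau_n\le1$, nonexpansiveness gives $\|Y^n-\hat Y^n\|\le2\kappa\varepsilon'$. Using (i) once more,
$$
\|t_nY^n-O-\kappa\iota(t_ny^n)\|\le\kappa t_n\varepsilon.
$$
By (2.1) this is the estimate for the scheme. Letting the steps vanish gives the estimate for the flow. ∎

**Remark 3.3** (Projection onto a polytope). The support function of a nonempty polytope $K=\{g:Eg\le e\}$ with integer data is $\min\{e\cdot u:u\ge0,\ E^{\mathsf T}u=y\}$, which has the form (3.1). For one step with $t_1=2$, we get $2y^1=2y^0-\operatorname{Proj}_K(2y^0)$. The projection onto $K$ can thus be read, to any accuracy, from $k$ atoms of one planar extrapolation.

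## 4. Sharpness of the error estimate

In this section we show that (1.1) cannot be improved. By Theorem 3.2 it is enough to find a Euclidean example. Estimate (2.5) suggests that the flow should change velocity at the middle of every step.

**Lemma 4.1.** *For every $\eta>0$ there is a function $\varphi=\max_{0\le l\le K}\varphi_l$ on $\mathbb R^2$, where the $\varphi_l$ are rational affine functions with gradients $g_l$, such that:*

*(1) $\varphi(0)=\varphi_0(0)$, $|g_0|=2$ and $\varphi_K(0)=0$;*

*(2) $(g_l-g_K)\cdot g_K>0$ for all $l<K$;*

*(3) at time $K+1$, the gradient flow and the implicit Euler scheme with unit steps, both started at $0$, are more than $1-\eta$ apart, and $\varphi_K$ is the only maximal function at both points.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take a small $\beta>0$ with rational tangent, let $\rho=\cos\beta$, and let $K$ be the largest integer with $K\beta<\pi$. For $0\le j\le K$ define
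$$
\omega_j=(1-\mathrm i\tan\beta)^{-j}=\rho^je^{\mathrm ij\beta},\qquad g_j=1+\omega_j,\qquad U_j=-\sum_{l=1}^jg_l,\qquad V_j=U_j+\omega_j.
$$
Then $V_{j+1}=V_j-g_j$. The difference $\Delta_i=g_{i-1}-g_i=-\mathrm i\tan\beta\;\omega_i$ is orthogonal to $\omega_i$. We can therefore define the $\varphi_l$ by $\varphi_K(x)=g_K\cdot x$ and
$$
\varphi_{i-1}(x)-\varphi_i(x)=\Delta_i\cdot(x-U_i)=\Delta_i\cdot(x-V_i).
$$

A direct computation gives
$$
\Delta_i\cdot g_j=\rho^i\tan\beta\,\big(\sin i\beta+\rho^j\sin(i-j)\beta\big),\tag{4.1}
$$
which is positive when $i\ge j$ and $i\geq1$. For $0\le l<j\le K$ it also yields
$$
\sum_{i=l+1}^{j-1}\Delta_i\cdot g_j\ge\rho^j\tan\beta\left(\sum_{i=l+1}^{j-1}\sin i\beta-\sum_{i=1}^{j-l-1}\sin i\beta\right)\ge0.\tag{4.2}
$$
Indeed, the two sums are the same nonnegative multiple of $\sin\frac{(j+l)\beta}2$ and $\sin\frac{(j-l)\beta}2$ respectively, and these differ by $2\cos\frac{j\beta}2\sin\frac{l\beta}2\ge0$.

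For $l<n$, the values of $\varphi_n-\varphi_l$ at $U_n$ and $V_n$ are
$$
\sum_{l<i<j\le n}\Delta_i\cdot g_j\qquad\text{and}\qquad\sum_{l<i\le j<n}\Delta_i\cdot g_j.
$$
For $l>n$, they are the corresponding sums over $n<j\le i\le l$ and over $n\le j<i\le l$. All four sums are nonnegative by (4.1) and (4.2). Hence $\varphi=\varphi_n$ at $U_n$ and $V_n$. For $n<K$ the same holds at $V_{n+1}$, where $\varphi_n=\varphi_{n+1}$, and so on the segment $[V_n,V_{n+1}]$. Since $U_0=0$, (1) follows.

The implicit Euler iterates from $0$ are thus the points $U_n$. The flow from $0=(V_0+V_1)/2$ follows the segments above and passes through $V_n$ at time $n-\frac12$.

Property (2) follows from (4.2) with $j=K$, together with $\Delta_K\cdot g_K>0$. It shows that, after $U_K$ and $V_K$, both trajectories continue with velocity $-g_K$ in the region where only $\varphi_K$ is maximal. At time $K+1$ their difference is
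$$
\big(V_K-\tfrac32g_K\big)-(U_K-g_K)=\frac{\omega_K-1}2.
$$
As $\beta\to0$ we have $\omega_K\to-1$, which proves (3). ∎

**Theorem 4.2.** *Let $d\ge2$ and $t>1$, and run $(\mathcal J)$ with $n$ steps of length $h=(t-1)/n$. Let*
$$
\mathcal E_n=\sup\frac{W_2(\nu^n,\nu_{\rm gf}(t))}{v(\nu_0,\nu_1)},
$$
*where the supremum is over atomic measures on $\mathbb R^d$ with $v(\nu_0,\nu_1)>0$. Then $\mathcal E_n\le th/2$, and $\mathcal E_n/h\to t/2$ as $n\to\infty$.*

*Proof.* The upper bound is Proposition 2.1. For the lower bound it suffices to treat $d=2$. Take $\varphi$ from Lemma 4.1 and a large integer $M$, and define on $\mathbb R\times\mathbb R^2$
$$
f(u,x)=\max_l\big(g_l\cdot x+\varphi_l(0)\,u/M\big),\qquad y^0=(hM,0).
$$
The function $f$ has the form (3.1), and $|y^0|\le1$ for small $h$.

By homogeneity, the scheme and the flow of $f$ from $y^0$ are $h$ times those from $(M,0)$, with steps and times divided by $h$. As $M\to\infty$, $f(M+u,x)$ converges locally uniformly to $\varphi(x)$. Hence the resolvents converge, and so do the flows on bounded intervals [6, Theorem 3.16]. Moreover, $\tau_j/h\to1$ as $h\to0$ for each $j\le K+1$.

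Take $M$ large and then $h$ small. By Lemma 4.1(3), the points $y^{K+1}$ and $y(s_{K+1})$ are more than $h(1-\eta)$ apart, and both lie in the open cone where only the last linear form of $f$ is maximal. That form has gradient $(0,g_K)$. By Lemma 4.1(2), moving in the direction $(0,-g_K)$ preserves the cone. The difference between the two trajectories therefore stays constant afterwards, and
$$
|y^n-y(s_n)|\ge h(1-\eta).
$$
For such $M$ and $h$, Lemma 4.1(1) also gives
$$
\operatorname{dist}(y^0,\partial f(y^0))\le2+hM+|\varphi_0(0)|/M\le2+\eta.
$$

Apply Theorem 3.2 with $T\ge t$ and $\varepsilon\le\eta h$. The triangle inequality yields
$$
W_2(\nu^n,\nu_{\rm gf}(t))\ge\ell th(1-3\eta),\qquad v(\nu_0,\nu_1)\le\ell(2+2\eta).
$$
For $\eta<1/3$, (1.1) then forces $v(\nu_0,\nu_1)>0$. Letting $\eta\to0$ concludes the proof. ∎

## 5. Hardness of the gradient flow

In this section we make the planar flow evaluate a closed formula
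$$
\Phi=\exists x_1\forall x_2\cdots\exists x_{q-1}\forall x_q\ \phi(x_1,\dots,x_q).
$$
Deciding the truth of such formulas is PSPACE-complete [23]. We first translate $\Phi$ into a long sequence of projections, then into a linear program, and finally into two measures.

### 5.1. Formulas as products of projections

**Lemma 5.1.** *From $\Phi$ one can compute an integer $p$ and a Boolean circuit that maps the $p$ binary digits of $n\in\{0,\dots,2^p-1\}$ to a vector $\theta^n\in\mathbb Z^7$, with the following properties. The seventh coordinates are nonpositive, and the last two vectors are $e_1$ and $0$. The successive projections onto the sets $\{\theta^n\cdot u\le0\}$ send $e_1$ to $\varrho e_7$, where*
$$
\varrho=0\ \text{ if $\Phi$ is false},\qquad\tfrac12\le\varrho\le1\ \text{ if $\Phi$ is true}.\tag{5.1}
$$

*Proof.* We first recall Barrington's construction. The formula is the value of the complete binary tree of NAND gates of depth $q$ whose leaves carry the values of $\phi$. For each 5-cycle $\gamma$, fix 5-cycles $\gamma_1,\gamma_2$ with $\gamma_1\gamma_2\gamma_1^{-1}\gamma_2^{-1}=\gamma^{-1}$. They exist because some commutator of two 5-cycles is a 5-cycle [3], and all 5-cycles are conjugate.

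To a vertex $a$ and a 5-cycle $\gamma$ we associate a word $W(a,\gamma)$ whose product is $\gamma$ if $a$ is true, and the identity otherwise. At a leaf the word has one letter. At a vertex with children $a',a''$, it is
$$
W(a',\gamma_1)\,W(a'',\gamma_2)\,W(a',\gamma_1^{-1})\,W(a'',\gamma_2^{-1})\,\gamma.
$$
At the root, with $\gamma=(1\,2\,3\,4\,5)$, we get $5^q$ permutations. Applied from left to right, they send $1$ to $2$ if $\Phi$ is true, and to $1$ otherwise. Each letter is computable from the base-five digits of its position.

Let $K=2^{3q+7}$. The *move* $i\to j$ consists of the $K$ vectors $le_i-(K-l)e_j$, for $l=1,\dots,K$. Its projections fix the nonnegative multiples of every basis vector other than $e_i$. To see their action on $e_i$, let $d_l=(K-l)e_i+le_j$. The $l$-th vector is orthogonal to $d_l$ and has scalar product $K>0$ with $d_{l-1}$. It therefore projects the ray of $d_{l-1}$ onto the ray of $d_l$. The sine of the angle between these rays is $K/(|d_{l-1}||d_l|)\le2/K$. Hence the move sends $e_i$ to a multiple of $e_j$, with a factor between $1-4/K$ and $1$.

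A transposition $(i\,j)$ of $\{1,\dots,5\}$ is realized by the moves $i\to6$, $j\to i$, $6\to j$. Each letter thus needs at most twelve moves, and we pad with zero vectors so that all letters take the same number of steps. After the word we append the move $2\to7$, enough zero vectors to make the total length a power of two, and finally $e_1$ and $0$.

If $\Phi$ is false, the state is a positive multiple of $e_1$ before the last two steps, which annihilate it. If $\Phi$ is true, the final state is $\varrho e_7$ with $\varrho\ge1-4(12\cdot5^q+1)/K\ge\frac12$. The index $7$ occurs only as the target of a move, so $\theta_7^n\le0$. The map $n\mapsto\theta^n$ is computable in polynomial time, which provides the circuit. ∎

### 5.2. A linear program with a clock

In the variables $Z(t)=tY(1-1/t)$, equation (2.4) reads $t\dot Z-Z+B=0$. The next lemma gives an approximate solution of the same equation for a function $f$ of nine variables.

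**Lemma 5.2.** *Given $\Phi$ and a rational $\varepsilon\in(0,1)$, one can compute a finite function $f$ of the form (3.1) with $k=9$, an integer $R$ and a rational vector $w(1)$, for which there are curves $w(t),g(t)$, $t\ge1$, with the following properties.*

*(a) The curve $w$ is $R$-Lipschitz and is constant on $[2,\infty)$. For almost every $t$, $(w(t),g(t))$ is an optimal pair with $|w|,|g|\le R$ and $g_9\le0$. For $t>2$ we have $g_9=0$.*

*(b) With $\varrho$ as in (5.1), the curve $y(t)=\Pi w(t)+(t-2)_+\varrho e_9$ satisfies $|t\dot y-y+g|\le\operatorname{err}(t)$ almost everywhere, where $\int_1^\infty\operatorname{err}(t)\,t^{-2}\,\mathrm dt\le\varepsilon$.*

*(c) There is an optimal pair $(0,\bar g)$ with $\bar g_9=0$, $|\bar g|\le R$ and $|\bar g-y(1)|\le\varepsilon$.*

*Proof.* We use a variable $\omega$ that stands for the constant $1$, a clock $\vartheta$, and a memory $\xi\in\mathbb R^7$. Along the trajectory, $\omega=1$ and $\vartheta=(2-t)_+$. For an integer $S\ge2$, consider the time intervals
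$$
I_n=1+2^{-p}\,[\,n,\ n+1-1/S\,],\qquad0\le n<2^p.
$$

*Reading the clock.* Start from $\chi=2^p(\omega-\vartheta)$. For $h=p-1,\dots,0$, compute
$$
\beta=\big(\omega+S(\chi-2^h\omega)\big)_+-\big(S(\chi-2^h\omega)\big)_+,
$$
and replace $\chi$ by $\chi-2^h\beta$. For $t\in I_n$ this extracts the binary digits of $n$. For $t\ge2$ it gives those of $2^p-1$. A NAND gate is computed by $(\omega-(\beta+\beta'-\omega)_+)_+$.

Composing with the circuit of Lemma 5.1, we obtain polynomially many variables $r_1^*,\dots,r_Q^*$, defined recursively by
$$
r_i^*=\big(\mathcal L_i(\omega,\vartheta,r_1^*,\dots,r_{i-1}^*)\big)_+
$$
with integer linear forms $\mathcal L_i$. Some of the coordinates, which we denote by $\beta^\pm_{lh}$, satisfy $\sum_h2^h\beta^\pm_{lh}=(\pm\theta^n_l)_+$ for $t\in I_n$, and vanish for $t\ge2$.

*The force on the memory.* Let $\Lambda=2^{p+3}$. For arbitrary $r\in\mathbb R^Q$, set
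$$
\Psi(\omega,r,\xi)=\Lambda\Big(\sum_{l,h,\pm}2^h\max\big\{\pm\xi_l-3(\omega-\beta^\pm_{lh}),\,-3\beta^\pm_{lh}\big\}\Big)_+,
$$
omitting the terms with $l=7$ and the sign $+$. This function is convex, positively homogeneous and nonincreasing in $\xi_7$. Its Lipschitz constant in $\xi$ has a computable bound $L_0$ that does not depend on $S$.

When $\omega=1$, $\beta^\pm_{lh}\in\{0,1\}$ and $|\xi|\le3$, each maximum equals $\pm\beta^\pm_{lh}\xi_l$. Hence
$$
\Psi(1,r^*,\xi)=\Lambda(\theta^n\cdot\xi)_+\qquad\text{for }t\in I_n,\ |\xi|\le3,\tag{5.2}
$$
and the left-hand side vanishes for $t\ge2$ and $|\xi|\le3$.

*Convexification.* Let $L$ be an integer bounding the coefficients of the $\mathcal L_i$ and the Lipschitz constant of $\Psi$ in $r$ for the $\ell^1$ norm. With $\Gamma=4L+1$, define
$$
F(\omega,\vartheta,\xi)=\min\Big\{\sum_i\Gamma^{Q+1-i}r_i+\Psi(\omega,r,\xi):\ r_i\ge0,\ r_i\ge\mathcal L_i(\omega,\vartheta,r_1,\dots,r_{i-1})\Big\}.
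$$
The minimum is attained at $r^*$. Indeed, if $r$ is feasible and $\bar r=r-r^*$, then $\bar r_i\ge-L\sum_{l<i}|\bar r_l|$, and so $\bar r_i\ge|\bar r_i|-2L\sum_{l<i}|\bar r_l|$. It follows that
$$
\sum_i\Gamma^{Q+1-i}\bar r_i\ge\frac12\sum_i\Gamma^{Q+1-i}|\bar r_i|\ge2L\sum_i|\bar r_i|,
$$
whereas $\Psi$ decreases by at most $L\sum_i|\bar r_i|$.

Thus $F$ is finite, convex and positively homogeneous, and it depends on $\xi$ only through $\Psi(\omega,r^*,\xi)$. The recursion for $r^*$ gives a computable bound $L_1$ on its Lipschitz constant. Choose $S\ge2L_0/\varepsilon$ first, and then an integer $M\ge2L_1/\varepsilon$. Set
$$
f(M\omega,M\vartheta,\xi)=M^2\omega+2M^2\vartheta_++F(\omega,\vartheta,\xi).
$$
Introducing one variable for each maximum puts $f$ in the form (3.1). Taking $r=r^*$ and giving each new variable the value of its maximum defines an optimal solution $w$. It depends on the argument of $f$ in a Lipschitz way, with a computable constant.

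*The trajectory.* Define $u$ on $[1,2]$ by $u(1)=e_1$ and the following rule. On $I_n$, let $t^2\dot u=-\Lambda\theta^n$ as long as $\theta^n\cdot u>0$. At all other times, let $\dot u=0$. Since $|u|\le1$ and the speed is at least $\Lambda/4$, each projection is completed within time $2^{-p-1}\le|I_n|$. By Lemma 5.1, $u(2)=\varrho e_7$.

Let $\xi(t)=tu(t)$ on $[1,2]$, and keep $\xi$ constant afterwards. Let $w(t)$ be the optimal solution above at $(M,M(2-t)_+,\xi(t))$.

We select $g_\xi\in\partial_\xi F$ as follows. On the intervals $I_n$ we take $g_\xi=-t^2\dot u$, which (5.2) allows almost everywhere. For $t>2$ we take $g_\xi=0$. In the gaps, whose total length is $1/S$, we take any element. In every case $|g_\xi|\le L_0$, and the last coordinate of $g_\xi$ is nonpositive.

Since $F$ is finite and convex, $g_\xi$ extends to a subgradient $(g_\omega,g_\vartheta,g_\xi)$ of $F$. Then
$$
g=\big(M+g_\omega/M,\ 2M\mathbf 1_{t<2}+g_\vartheta/M,\ g_\xi\big)\in\partial f(\Pi w(t)).
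$$
This gives (a) for a computable $R$. The vector $t\dot y-y$ equals $(-M,-2M,t^2\dot u)$ for $t<2$, and $(-M,0,0)$ for $t>2$. Hence (b) holds with $\operatorname{err}=L_1/M+L_0\mathbf 1_{\rm gaps}$.

Finally, consider a time in the interval where $\theta^n=e_1$. By (5.2), $e_1\in\partial_\xi F(1,\vartheta,0)$. Extend it to a subgradient $(g_\omega,g_\vartheta,e_1)$, which belongs to $\partial F(0)$ by homogeneity. Then
$$
\bar g=(M+g_\omega/M,\ M+g_\vartheta/M,\ e_1)\in\partial f(0).
$$
Since $y(1)=(M,M,e_1)$, this proves (c), after enlarging $R$ if needed. ∎

### 5.3. Collapse or escape

**Theorem 5.3.** *From $\Phi$ one can compute, in polynomial time, two centered rational atomic measures $\nu_0,\nu_1$ in the unit disc of $\mathbb R^2$ and an integer $T$ such that:*

*(1) $\nu_t=\delta_0$ for all $t\ge T$;*

*(2) if $\Phi$ is false, $\nu_{\rm gf}(t)=\delta_0$ for all $t\ge T$;*

*(3) if $\Phi$ is true, $W_2(\nu_{\rm gf}(t),\delta_0)\ge t/T$ for all $t\ge1$.*

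*Proof.* Apply Lemma 5.2, and then Proposition 3.1 with an outlet, using the same $R$ and $\varepsilon$. The numbers $N$ and $D$ are bounded by a polynomial in the length of $\Phi$ and in $\log(1/\varepsilon)$. Trying $\varepsilon=\frac12,\frac14,\dots$, we find in polynomial time a value such that
$$
2000\,ND\,\varepsilon\le1.\tag{5.3}
$$

*Following the computation.* Let $Y$ solve (2.4) from $Z=O+\kappa\zeta w(1)$, and set
$$
\hat Z(t)=O+\kappa\zeta w(t)+\kappa(t-2)_+\varrho\,\iota e_9=O+\kappa\iota y(t)+\kappa E(t),
$$
where $E=(\zeta-\iota\Pi)w$. By (i), $\|E\|\le\varepsilon$ and $\|\dot E\|\le\varepsilon\mathbf 1_{t<2}$. By (ii) and (iv), for almost every $t$ there is $\hat B\in\partial\sigma(\hat Z(t))$ with $\|\hat B-O-\kappa\iota g\|\le\kappa\varepsilon$.

The curve $\hat Y(s)=\hat Z(t)/t$, with $s=1-1/t$, therefore satisfies $\hat B\in\partial\sigma(\hat Y)$ and
$$
\|\hat Y'+\hat B\|=\|t\dot{\hat Z}-\hat Z+\hat B\|\le\kappa(\operatorname{err}(t)+4\varepsilon).
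$$
By monotonicity of $\partial\sigma$, the same quantity bounds $\frac{\mathrm d}{\mathrm ds}\|Y-\hat Y\|$. We integrate, using $\mathrm ds=t^{-2}\mathrm dt$, and let $t\to\infty$. This gives
$$
\|Y(1)-\kappa\varrho\,\iota e_9\|\le5\kappa\varepsilon.\tag{5.4}
$$
Similarly, (c), (i) and (ii) give
$$
\operatorname{dist}(Z,C)\le3\kappa\varepsilon.\tag{5.5}
$$

*Removing the error.* A tilde will denote subtraction of the weighted mean. Then $\tilde C$ and $\tilde Y$ are the polytope and the solution of (2.4) for the centered data. By (v), $\tilde C$ contains the ball of radius $\alpha/(16N)$ in the space of centered configurations. Also,
$$
\frac{\mathrm d}{\mathrm ds}\|\tilde Y\|^2=-2\sigma(\tilde Y)\le-\frac{\alpha}{8N}\|\tilde Y\|.
$$
So $\|\tilde Y\|$ decreases at rate at least $\alpha/(16N)$ until it vanishes.

Let $\Delta=\kappa/(8D\alpha)\le1$. By (5.3), $5\kappa\varepsilon\le\frac\Delta2\cdot\frac\alpha{16N}$. It follows from (5.5) that
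$$
\tilde Z\in(1+\Delta/2)\,\tilde C.\tag{5.6}
$$
If $\Phi$ is false, it follows from (5.4) that
$$
\tilde Y(s)=0\qquad\text{for }s\ge1+\Delta/2.\tag{5.7}
$$

Suppose instead that $\Phi$ is true. All masses are at least $\alpha^2$, so (5.4) locates every particle of $Y(1)$ within $5\kappa\varepsilon/\alpha$. The outlet is therefore at distance at least $\kappa(\frac12-10\varepsilon)/\alpha\ge\kappa/(4\alpha)$ from each other particle. Relative velocities in (2.4) are at most $D$, so at time $1+\Delta$ these distances are still at least $\kappa/(8\alpha)$. Some particle is then at least $\kappa/(16\alpha)$ from the mean. As $\|\tilde Y\|$ is nonincreasing,
$$
\|\tilde Y(s)\|\ge\kappa/16\qquad\text{for }0\le s\le1+\Delta.\tag{5.8}
$$

*Conclusion.* Take $\nu_1=\mu_{\tilde Z}$. Take for $\nu_0$ the centered measure of the sites, dilated by $1+\Delta$. Its polytope is $(1+\Delta)\tilde C$. By (2.2) and Proposition 2.1, with $s'=(1+\Delta)(1-1/t)$,
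$$
\nu_t=\mu_{t(\tilde Z-\operatorname{Proj}_{s'\tilde C}\tilde Z)},\qquad\nu_{\rm gf}(t)=\mu_{t\tilde Y(s')}.
$$
We always have $s'<1+\Delta$, and $s'\ge1+\Delta/2$ once $t\ge4/\Delta$. Thus (5.6) and (5.7) give (1) and (2). In the true case, (5.8) gives $W_2(\nu_{\rm gf}(t),\delta_0)\ge t\kappa/(16\sqrt{\mathfrak m})$.

Finally, dilate both measures by a common rational factor $\lambda>0$ so that they fit in the unit disc. This dilates both curves by $\lambda$. Any integer $T\ge\max\{4/\Delta,\,16\sqrt{\mathfrak m}/(\lambda\kappa)\}$ then works, and one can be computed in polynomial time. ∎

**Corollary 5.4.** *Consider rational atomic measures in the plane.*

*(1) Given $\nu_0$, $\nu_1$ and $T$, distinguishing $\nu_{\rm gf}(T)=\delta_0$ from $W_2(\nu_{\rm gf}(T),\delta_0)\ge1$ is PSPACE-complete.*

*(2) Deciding whether $\nu_{\rm gf}(2)$ is a Dirac mass is PSPACE-hard. Unless $\mathsf P=\mathsf{PSPACE}$, no algorithm returns an atomic measure within $W_2$-distance $\varepsilon$ of $\nu_{\rm gf}(2)$ in time polynomial in the size of the data and in $\log(1/\varepsilon)$.*

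*Proof.* The first claim combines Theorem 5.3 and Corollary 2.2. For the second, dilate the measure $\nu_0$ of Theorem 5.3 by a further factor $2$. Then $\nu_{\rm gf}(2)=\mu_{2\lambda\tilde Y(1+\Delta)}$. By (5.7) and (5.8), this is $\delta_0$ if $\Phi$ is false, and a centered measure at distance at least $2/T$ from $\delta_0$ if $\Phi$ is true. The second moment of an approximation within $1/(2T)$ decides which case holds. ∎

**Remark 5.5** (Scope). Unless $\mathsf P=\mathsf{PSPACE}$, one cannot build in polynomial time a rational convex quadratic program whose solutions yield $\nu_{\rm gf}(2)$ in polynomial time, since such a program could be solved by [18]. The obstruction concerns high accuracy or long times: for data in the unit disc, (1.1) shows that $O(t^2/\varepsilon)$ extrapolations give accuracy $\varepsilon$. Our constructions rely on very unequal masses, and we do not know whether Theorems 4.2 and 5.3 hold for uniform weights. The optimality in Theorem 4.2 is relative to the initial speed $v(\nu_0,\nu_1)$, and we do not claim it when this speed is replaced by $W_2(\nu_0,\nu_1)$.

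## References

[1] J. M. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.* 4, 2022.

[2] L. Ambrosio, N. Gigli and G. Savaré. *Gradient flows in metric spaces and in the space of probability measures.* Birkhäuser, second edition, 2008.

[3] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. System Sci.* 38, 1989.

[4] C. Bertucci and P.-L. Lions. An approximation of the squared Wasserstein distance and an application to Hamilton–Jacobi equations. arXiv:2409.11793, 2024.

[5] Y. Brenier and E. Grenier. Sticky particles and scalar conservation laws. *SIAM J. Numer. Anal.* 35, 1998.

[6] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[7] J.-Y. Cai and M. Furst. PSPACE survives constant-width bottlenecks. *Internat. J. Found. Comput. Sci.* 2, 1991.

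[8] V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

[9] J. B. Dennis. *Mathematical programming and electrical networks.* MIT Press and Wiley, 1959.

[10] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

[11] J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.

[12] T. O. Gallouët, A. Natale and G. Todeschi. From geodesic extrapolation to a variational BDF2 scheme for Wasserstein gradient flows. *Math. Comp.*, 2024.

[13] T. O. Gallouët, A. Natale and G. Todeschi. Metric extrapolation in the Wasserstein space. arXiv:2407.10516, 2024.

[14] T. O. Gallouët, A. Natale and G. Todeschi. Toland duality and particle approximations for signed Wasserstein barycenters. arXiv:2609.17073, 2026.

[15] A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Comput. Complexity* 19, 2010.

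[16] J. Kim, Y.-H. Kim and A. Natale. Stability of Wasserstein projections in convex order via metric extrapolation. Preprint, 2025.

[17] E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel J. Math.* 219, 2017.

[18] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* 20, 1980.

[19] W. F. McColl. Planar crossovers. *IEEE Trans. Comput.* 30, 1981.

[20] L. Natile and G. Savaré. A Wasserstein approach to the one-dimensional sticky particle system. *SIAM J. Math. Anal.* 41, 2009.

[21] R. H. Nochetto, G. Savaré and C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53, 2000.

[22] A. Schrijver. *Theory of linear and integer programming.* Wiley, 1986.

[23] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
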